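# Sharp Smoothness Thresholds for Kernel Causal Inference with Missing-at-Random Sample Selection

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kernel estimators of dose response curves and treatment effects are usually analysed under the assumption that the outcome regression lies in the RKHS. We determine how far this assumption can be relaxed when outcomes are missing at random and overlap is strong. Let the regression and the inverse propensity weight have source exponents $c,c'\in[0,1]$, where $1$ corresponds to RKHS membership and $0$ to no restriction. The kernel is any bounded kernel, and the covariate distribution is unknown. An $s$-smooth curve in a $p$-dimensional dose can be estimated uniformly at the oracle rate $(\log n/n)^{s/(2s+p)}$ if $\max(c,c')=1$ or $c+c'>1+p/(2s+p)$. This threshold is sharp. For a discrete treatment and eigenvalues $O(j^{-b})$, the minimax rate is $n^{-\min(r,1/2)}$ up to logarithms, where
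$$r=\frac{c+c'}{2\min\{1,\ \min(c,c')+1/b\}}.$$
Our estimator is efficient when $r>1/2$ and $c,c'>0$. When selection depends on post-treatment covariates, the same conditions apply to the treatment and selection stages separately. One weighting algorithm attains all of these rates without knowing $(b,c,c')$.

**Keywords:** RKHS, source condition, balancing weights, minimax rate, missing-at-random

## 1. Introduction

An analyst observes treatment and covariates for every unit, but the outcome only for selected units. Selection is *static* if it is ignorable given treatment and baseline covariates. It is *dynamic* if one must also condition on covariates measured after treatment.

Singh [23] gives kernel ridge estimators for both models. His guarantees require a source exponent $c>1$, so the regression must be smoother than a generic element of the RKHS. For dose response curves he proves the uniform rate $n^{-(c-1)/\{2(c+1)\}}$, which is at best $n^{-1/6}$ (Theorems 4.8 and 5.6). For treatment effects he proves efficient inference when the Riesz representer, or the propensities, also have exponent above one and a product rate condition holds (Theorems 4.9 and 5.7).

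We ask what can be achieved when neither the regression nor the weight belongs to the RKHS. Table 1 summarizes the answer.

**Table 1.** Conditions and guarantees.

| Problem | Singh [23] | This paper | Converse |
|---|---|---|---|
| Dose response, sup norm | $c>1$; at best $n^{-1/6}$ | oracle rate if $\max(c,c')=1$ or $c+c'>1+\frac{p}{2s+p}$ | polynomially slower below the threshold |
| Treatment effect, efficiency | $c,c'>1$ and $\frac{bc'}{bc'+1}+\frac{c-1}{c+1}>1$ | $c,c'>0$, with $c+c'>1$ or $b\max(c,c')>1$ | no $\sqrt n$ rate below the threshold |
| Treatment effect, $r<1/2$ | not covered | $n^{-r}$ up to logarithms | $n^{-r}/\log^2 n$ |
| Dynamic selection | smooth mean embedding; rate condition linking the stages | the conditions above, stage by stage | each stage's condition is needed |

For treatment effects, our hypotheses are weaker than those of [23]. For curves, we weaken the smoothness hypotheses on the nuisance functions, but we assume strong overlap and a Hölder curve on $[0,1]^p$, which the uniform consistency theorems of [23] do not. We treat the population curve and its increments, not conditional curves or distribution shift. The lower bounds hold for specific standard kernels, so the thresholds cannot be improved in a theorem about all bounded kernels. Particular kernels may permit more.

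### 1.1. Preview

Let $A_i$ indicate that unit $i$ received the treatment of interest and was selected. Let $\gamma_0$ be the outcome regression and $\alpha_0=1/\mathbb P(A=1\mid X)$. We estimate the counterfactual mean by $n^{-1}\sum_iA_iw_iY_i$. The difficulty is to control the imbalance $\sum_i(1-A_iw_i)\gamma_0(X_i)$.

Our first step is to compute bounded weights in one pass through the data. For any fixed covariates, the imbalance is a sub-Gaussian term plus at most twice the *product* of the ridge approximation errors of $\gamma_0$ and $\alpha_0$. No estimation error enters this product. Because the weights are bounded and do not use outcomes, they can serve as the target of a second pass. This separates the two stages of the dynamic model.

Our second step exploits eigenvalue decay without any bound on the eigenfunctions. We split the sample into $O(\log n)$ groups in which no ridge leverage is unusually large, at any scale. Each group then receives a rougher kernel that is still bounded. A lower bound with many small strata shows that the resulting exponent is optimal.

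Section 2 reviews related work and Section 3 states the RKHS assumptions. Sections 4 and 5 treat static and dynamic selection, and Section 6 concludes. Proofs are in the appendices.

## 2. Related work

**Continuous treatment.** Without selection, Singh, Xu and Gretton [25] sharpen the kernel plug-in rate to $n^{-(c-1)/\{2(c+1/b)\}}$, at best $n^{-1/4}$. Kim and Wang [13] obtain minimax rates governed by the curve alone, provided the regression lies in the RKHS. Their setting corresponds to the edge $c=1$ of Theorem 4.4. They also treat weak overlap and data-driven tuning, which we do not. Doubly robust curve estimators [12, 3] are analysed under rate conditions on nuisance estimators or over Hölder classes.

**Discrete treatment.** Kernel weighting is $\sqrt n$-consistent when the regression lies in the RKHS [28, 8, 17]. Hirshberg and Wager [9] allow a known convex Donsker class of regressions, which is the closest precedent for our branch $bc>1$. These results need no smoothness of the weight, and on that edge ($c'=0$) our bound loses logarithmic factors. See [24, 4] for kernel Riesz representers and their relation to ridge regression.

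Debiased machine learning [6], even with the regression rate $n^{-bc/\{2(1+bc)\}}$ and its analogue for the weight, requires $b^2cc'>1$. This is strictly stronger than our condition. For Hölder classes and regular covariate densities, the $\sqrt n$ threshold is that of Robins et al. [19, 20]; see also [18, 16]. Its analogue in our notation is $b(c+c')>1$. We show that this analogue is false for general kernels and designs.

**Dynamic selection.** Identification and the efficient score are due to Bia, Huber and Lafférs [2]. Balancing each stage against the previous stage's weights appears in Viviano and Bradic [27]. Stagewise robustness to misspecification is studied in [15, 21, 31].

**Techniques.** The potential argument in Lemma A.3 is that of online least squares [5] and its version with a monotone link [11]. The aim of leaving only a product of approximation errors comes from [18]. Repeated removal of high leverage points goes back to Dunagan and Vempala [7]. Contrasting real and artificial doses follows [1]. The lower bounds adapt the mixtures of [20] and the moment matching of Zeng, Balakrishnan, Han and Kennedy [30], which builds on [29, 10].

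To our knowledge, the two thresholds, the exponent $r$, and the product bound for clipped weights are new.

## 3. RKHS assumptions

Every kernel $k$ is measurable and positive semidefinite, satisfies $k(z,z)\le1$, and has a separable RKHS $\mathcal H$. Write $\|\cdot\|_2$ for the $L^2$ norm under the law of its argument, and $\lambda_1\ge\lambda_2\ge\cdots$ for the eigenvalues of its integral operator.

**Smoothness.** For $c\in[0,1]$, define the seminorm
$$|g|_c^2=\sup_{\lambda>0}\ \lambda^{-c}\inf_{f\in\mathcal H}\big\{\|g-f\|_2^2+\lambda\|f\|_{\mathcal H}^2\big\}.$$
This is the approximation error condition of [22]. Taking $f=0$ and $f=g$ gives
$$|g|_0\le\|g\|_2,\qquad |g|_c\le\|g\|_2^{1-c}\|g\|_{\mathcal H}^{c}.\tag{3.1}$$
If $g$ has coefficients $a_j$ in the eigenbasis, the infimum equals $\sum_ja_j^2\lambda/(\lambda+\lambda_j)$. Hence $|g|_c^2\le\sum_ja_j^2\lambda_j^{-c}$, which is the squared norm of the space $\mathcal H^c$ used in [23]. Our lower bounds use only (3.1) and the triangle inequality, so they hold for $\mathcal H^c$ balls as well.

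**Effective dimension.** We say that the kernel has decay $b\in[1,\infty)$ if $\lambda_j\le Rj^{-b}$ for all $j$, where $R\ge1$ is a fixed constant. Since $\sum_j\lambda_j\le1$, decay $b=1$ is no restriction.

Constants $C$ may change from line to line. They depend only on the constants and exponents in the assumptions. All $O_p$ bounds are uniform over the laws and kernels that satisfy those assumptions.

## 4. Static sample selection

### 4.1. Causal parameters

We observe $n$ independent copies of $(SY,S,D,X)$, where $S\in\{0,1\}$ is the selection indicator and $|Y|\le1$. Let $Y^{(d)}$ be the potential outcome under treatment $d$.

For a continuous treatment, $D\in[0,1]^p$. The targets are the curve $\theta_0(d)=\mathbb E\,Y^{(d)}$ and the incremental response $\nabla\theta_0$.

For a discrete treatment, we set $p=0$, fix a value $d$, and let $B\in\{0,1\}$ be a known function of $(D,X)$. The target is $\theta_0=\mathbb E\{BY^{(d)}\}$. The choice $B=1$ gives the counterfactual mean. Indicators of a treatment arm or a covariate stratum give the numerators of ATT and CATE, and the ratios follow by the delta method.

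### 4.2. Identification

Let $\pi_0(d\mid x)$ be the conditional density or mass function of $D$. Let $\rho_0=\mathbb P(S=1\mid D,X)$ and $\gamma_0=\mathbb E(Y\mid S=1,D,X)$.

**Assumption 1.** We have $Y=Y^{(D)}$, $Y^{(d)}\perp D\mid X$ and $Y^{(d)}\perp S\mid D,X$. For a known $\epsilon_0>0$, we have $\epsilon_0\le\pi_0\le1/\epsilon_0$ and $\rho_0\ge\epsilon_0$.

Then $\theta_0(d)=\mathbb E\,\gamma_0(d,X)$ in the continuous case and $\theta_0=\mathbb E\{B\gamma_0(d,X)\}$ in the discrete case, as in [23, Theorem 4.2]. We describe both cases by a triple $(Z,A,B)$.

- *Discrete treatment.* Put $Z=X$ and $A=S\,1\{D=d\}$, and regard $\gamma_0(d,\cdot)$ as a function of $Z$.
- *Continuous treatment.* For each unit, independently draw a fair coin $B\in\{0,1\}$ and a uniform dose $\tilde D$. Put $D^*=B\tilde D+(1-B)D$, $Z=(D^*,X)$ and $A=(1-B)S$.

In both cases $\mathbb E(A\mid Z)\ge\epsilon:=\epsilon_0^2/2$. Define the weight
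$$\alpha_0(Z)=\mathbb E(B\mid Z)/\mathbb E(A\mid Z).$$
In the continuous case, $\mathbb E(B\mid Z)=1/(1+\pi_0)$ and $\mathbb E(A\mid Z)=\pi_0\rho_0/(1+\pi_0)$, so $\alpha_0=1/(\pi_0\rho_0)$.

**Assumption 2.** For a kernel on the space of $Z$, we have $|\gamma_0|_c\le R$ and $|\alpha_0|_{c'}\le R$.

The density ratio between the laws of $(D^*,X)$ and $(D,X)$ is bounded above and below. Either law may therefore be used in Assumption 2, at the cost of changing $R$.

### 4.3. Algorithm: Balancing weights

Let $K$ be the kernel matrix of $Z_1,\dots,Z_n$, and let $K_G$ be its principal submatrix on an index set $G$. Put $L=\lceil\log^2n\rceil$. For $l=0,\dots,L$, define
$$\mu_l=n2^{-l},\qquad \Gamma_l=1+\log\det(I+K/\mu_l),\qquad H_l(G)=K_G(K_G+\mu_lI)^{-1}.$$
Let $\eta=\epsilon^3/\{5(p+2)\log n\}$, and let $\chi$ clip its argument to $[-1,1+1/\epsilon]$.

**Algorithm 4.1 (Balancing weights).** The inputs are $(Z_i,A_i,B_i)_{i\le n}$ and real targets $v_i$. Put $\bar v_i=|v_i|/\max(1,\max_j|v_j|)$, and set $w_i=0$ when $v_i=0$. Run the following steps once from $\mathcal U=\{i:v_i>0\}$ and once from $\mathcal U=\{i:v_i<0\}$, stopping when $\mathcal U$ is empty.

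1. Put $\tau_l=2(L+1)\Gamma_l/|\mathcal U|$ and $G=\mathcal U$. While some $i\in G$ has $[H_l(G)]_{ii}>\tau_l$ for some $l$, delete the first such $i$ from $G$. Call the final set $G$ a *group*, and record $m_G=|\mathcal U|$.
2. Form the matrix
$$Q_G=\frac12K_G+\frac1{2(L+1)}\sum_{l=0}^L\frac{H_l(G)}{\tau_l}.$$
3. For $i\in G$ in increasing order, set
$$w_i=\chi\Big(\eta\sum_{j\in G,\ j<i}[Q_G]_{ij}\,\bar v_j\,(B_j-A_jw_j)\Big).$$
4. Replace $\mathcal U$ by $\mathcal U\setminus G$ and return to step 1.

### 4.4. Algorithm: Continuous treatment

Fix $s>0$, and put $h=(\log n/n)^{1/(2s+p)}$ and $N=nh^p$. For each $d$, choose a cube $\mathcal C_d\subset[0,1]^p$ of side $h$ that contains $d$. Let $\ell_d$ vanish outside $\mathcal C_d$, and on $\mathcal C_d$ let it be the polynomial of degree less than $s$ satisfying
$$h^{-p}\int\ell_d(t)P(t)\,dt=P(d)\quad\text{for all polynomials $P$ of degree less than $s$.}\tag{4.1}$$
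Rescaling to the unit cube shows that $|\ell_d|\le C$.

**Algorithm 4.2 (Dose response).** For each $d\in\{0,1/n,\dots,1\}^p$, run Algorithm 4.1 with $v_i=\ell_d(D_i^*)$ and set
$$\hat\theta(d)=\frac2N\sum_iv_iA_iw_iY_i.$$
At other doses, use the nearest grid point. To estimate $\partial_j\theta_0$, replace $P(d)$ by $h\,\partial_jP(d)$ in (4.1) and divide the resulting estimate by $h$.

### 4.5. Algorithm: Discrete treatment

**Algorithm 4.3 (Treatment effect).** Run Algorithm 4.1 with $v_i=1$, and set $\hat\theta=n^{-1}\sum_iA_iw_iY_i$.

For a standard error, minimize $n^{-1}\sum_iA_i\{Y_i-f(Z_i)\}^2+n^{-1/4}\|f\|_{\mathcal H}^2$ and clip the solution to $[-1,1]$ to obtain $\hat\gamma$. Let $\hat\sigma^2$ be the sample variance of $B_i\hat\gamma(Z_i)+A_iw_i\{Y_i-\hat\gamma(Z_i)\}$.

### 4.6. Guarantees: Continuous treatment

**Assumption 3.** The curve $\theta_0$ has Hölder norm of order $s$ at most $R$. For integer $s$, the derivatives of order $s-1$ are required to be Lipschitz.

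Under Assumption 3, $h^s=(\log n/n)^{s/(2s+p)}$ is the optimal uniform rate in a randomized experiment with no attrition [26]. We call it the oracle rate. Define
$$\Delta_n(c,c')=\min\big\{n^{(1-\max(c,c'))/2}\,h^s,\ \ n^{-(c+c')/2}\,h^{-p}\log^2n\big\}.$$

**Theorem 4.4 (Threshold for the oracle uniform rate).**

1. Under Assumptions 1–3, $\|\hat\theta-\theta_0\|_\infty=O_p\{h^s+\Delta_n(c,c')\}$. In particular, $\hat\theta$ attains the oracle rate if
$$\max(c,c')=1\qquad\text{or}\qquad c+c'>1+\frac p{2s+p}.\tag{4.2}$$
For $s>1$, the same bounds divided by $h$ hold for the incremental response.
2. Suppose $\max(c,c')<1$ and $c+c'<1+p/(2s+p)$. There are $\iota_0>0$ and a fixed kernel, the product of a Matérn kernel in $d$ and the Gaussian kernel in $x\in\ell^2$, such that
$$\liminf_{n\to\infty}\ \inf_{\tilde\theta}\ \sup_{\mathbb P}\ \mathbb P\big(\|\tilde\theta-\theta_0\|_\infty\ge n^{-s/(2s+p)+\iota_0}\big)>0.$$
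The infimum is over all estimators. The supremum is over laws satisfying Assumptions 1–3, with $\epsilon_0\le1/3$ and $R$ sufficiently large.

See Appendices B and D for the proof. The hypotheses of [23] give $c=1$. For a scalar dose and the differentiable kernels used there for increments, they also give a Lipschitz curve. Under strong overlap the rate is then $(\log n/n)^{1/3}$, and smoother treatment kernels give faster rates. The case $(c,c')=(0,1)$ gives the oracle rate with no smoothness assumption on the regression beyond Assumption 3.

Like [23, Theorem 4.8], Theorem 4.4 assumes no eigenvalue decay. If the kernel has decay $b>1$, the proof also gives the oracle rate when
$$\frac1{1+bc}+\frac1{1+bc'}<\frac{2s}{2s+p}.\tag{4.3}$$
We do not claim that (4.3) is sharp.

### 4.7. Guarantees: Discrete treatment

Define
$$r(b,c,c')=\frac{c+c'}{2\min\{1,\ \min(c,c')+1/b\}}.$$
Then $r>1/2$ exactly when $c+c'>1$ or $b\max(c,c')>1$. The efficient influence function in the nonparametric model is
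$$\psi_0=B\gamma_0(Z)+A\alpha_0(Z)\{Y-\gamma_0(Z)\}-\theta_0.$$

**Theorem 4.5 (Minimax exponent and efficiency).** Suppose Assumptions 1 and 2 hold and the kernel has decay $b$. Write $r=r(b,c,c')$.

1. We have $|\hat\theta-\theta_0|=O_p\{n^{-\min(r,1/2)}\log^Cn\}$.
2. If $r>1/2$ and $c,c'>0$, then
$$\hat\theta-\theta_0=\frac1n\sum_i\psi_{0,i}+o_p(n^{-1/2}),\qquad \hat\sigma^2=\mathbb E\psi_0^2+o_p(1).$$
Hence $\sqrt n(\hat\theta-\theta_0)/\hat\sigma\to_d\mathcal N(0,1)$ whenever $\mathbb E\psi_0^2>0$.
3. If $r<1/2$, then for $B=1$, the Gaussian kernel on $\ell^2$, and some $c_0>0$,
$$\liminf_{n\to\infty}\ \inf_{\tilde\theta}\ \sup_{\mathbb P}\ \mathbb P\big(|\tilde\theta-\theta_0|\ge c_0\,n^{-r}/\log^2n\big)\ge\frac12.$$
The supremum is over laws satisfying the hypotheses, with $\epsilon_0\le1/3$ and $R$ sufficiently large.

See Appendices C and D for the proof. The hypotheses of [23, Theorem 4.9] imply Assumption 2 with $c=c'=1$, so their spectral and product rate conditions can be dropped.

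Three examples show the shape of the result. With no eigenvalue decay, $c=c'=0.51$ suffices for efficiency. With $b=4$, one exponent equal to $0.26$ suffices, however small the other positive exponent is. With $b=3$ and $c=c'=1/4$, the minimax exponent is $3/7$, although $b(c+c')>1$.

## 5. Dynamic sample selection

### 5.1. Causal parameters and identification

The targets are unchanged, but we also observe follow-up covariates $M$. Now $\rho_0=\mathbb P(S=1\mid D,X,M)$ and $\gamma_0=\mathbb E(Y\mid S=1,D,X,M)$. Put
$$\omega_0(d,x)=\mathbb E\{\gamma_0(d,x,M)\mid D=d,X=x\}.$$

**Assumption 4.** Assumption 1 holds with the new $\rho_0$, and with $Y^{(d)}\perp S\mid D,X,M$ in place of $Y^{(d)}\perp S\mid D,X$.

The identification formulas of Section 4.2 then hold with $\omega_0$ in place of $\gamma_0$; see [2] and [23, Theorem 5.1].

The *treatment stage* uses the triple $(Z,A,B)$ of Section 4.2 with the factor $S$ removed from $A$. Its regression is $\omega_0$, and its weight is $\alpha_0=\mathbb E(B\mid Z)/\mathbb E(A\mid Z)$. For the curve and the counterfactual mean, $\alpha_0=1/\pi_0$.

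The *selection stage* uses the triple $(Z',S,1)$ with $Z'=(D,X,M)$. Its regression is $\gamma_0$ and its weight is $1/\rho_0$. Each stage has its own kernel.

**Assumption 5.** For the first kernel, $|\omega_0|_{c_1}\le R$ and $|\alpha_0|_{c_1'}\le R$. For the second, $|\gamma_0|_{c_2}\le R$ and $|1/\rho_0|_{c_2'}\le R$.

### 5.2. Algorithm

**Algorithm 5.1.** Compute $v_i$ and $w_i$ for the treatment stage as in Algorithm 4.2 or 4.3. Run Algorithm 4.1 on $(Z_i',S_i,1)$ with targets $v_iA_iw_i$, obtaining weights $w_i'$. In the formula for $\hat\theta$, replace $Y_i$ by $S_iw_i'Y_i$.

For a standard error in the discrete case, use two clipped ridge regressions with penalty $n^{-1/4}$. Obtain $\hat\gamma$ by regressing $Y$ on $Z'$ among units with $S=1$. Obtain $\hat\omega$ by regressing $\hat\gamma(Z')$ on $Z$ among units with $A=1$. The efficient influence function is
$$\psi_0=B\omega_0+A\alpha_0(\gamma_0-\omega_0)+\frac{A\alpha_0S}{\rho_0}(Y-\gamma_0)-\theta_0.\tag{5.1}$$
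Let $\hat\sigma^2$ be its sample variance with $(\omega_0,\gamma_0,\alpha_0,1/\rho_0)$ replaced by $(\hat\omega,\hat\gamma,w_i,w_i')$.

### 5.3. Guarantees: Continuous treatment

**Theorem 5.2.** Under Assumptions 3–5,
$$\|\hat\theta-\theta_0\|_\infty=O_p\{h^s+\Delta_n(c_1,c_1')+\Delta_n(c_2,c_2')\}.$$
For $s>1$, this bound divided by $h$ holds for the incremental response. The oracle rate therefore holds if each stage satisfies (4.2). Conversely, if either stage satisfies the hypothesis of Theorem 4.4(2), that lower bound holds for a suitable fixed pair of kernels, whatever the exponents of the other stage.

### 5.4. Guarantees: Discrete treatment

**Theorem 5.3.** Suppose Assumptions 4 and 5 hold and the kernels have decays $b_1$ and $b_2$. Put
$$r=\min\{r(b_1,c_1,c_1'),\ r(b_2,c_2,c_2')\}.$$
Then part 1 of Theorem 4.5 holds. Part 2 holds with the influence function (5.1) if $r>1/2$ and all four source exponents are positive. If $r<1/2$, the lower bound in part 3 holds for a suitable fixed pair of kernels.

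No condition links the two stages, and no conditional mean embedding is estimated. The next proposition shows that the smoothness hypotheses of [23] are a special case.

**Proposition 5.4.** Suppose Assumption 4 holds. Normalize each product kernel $k$ of [23] so that $k(z,z)\le1$, and replace it by $1/(2-k)$. The hypotheses of [23, Theorem 5.6] then imply Assumption 5 with $c_1=c_2=1$ and $c_1'=c_2'=0$. Those of [23, Theorem 5.7] imply it with $c_1=c_2=1$ and some $c_1',c_2'>0$.

See Appendices B–D for the proofs.

## 6. Conclusion

Under strong overlap, oracle estimation of a dose response curve and efficient estimation of a treatment effect do not require any nuisance function to lie in the RKHS. The necessary smoothness is described by explicit thresholds, imposed once at each stage. Three questions remain open: the exact logarithmic factors, the minimax exponent for curves below the threshold (4.2), and the sharp threshold for curves under eigenvalue decay.

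## Appendix A. Balancing weights

### A.1. Lemmas

For a group $G$ and $g\in\mathbb R^G$, define
$$\mathcal E_G(g)^2=g^\top(I+\eta Q_G)^{-1}g,\qquad \mathcal R_G(g,\mu)=g^\top(I+K_G/\mu)^{-1}g.$$
We identify a function with the vector of its values $g_i=g(Z_i)$. Let $\phi_i$, $i\in G$, be Euclidean vectors with Gram matrix $\eta Q_G$. The closed form of ridge regression gives
$$\mathcal E_G(g)^2=\min_f\Big\{\sum_{i\in G}(g_i-\langle f,\phi_i\rangle)^2+\|f\|^2\Big\},\qquad
\mathcal R_G(g,\mu)=\min_{f\in\mathcal H}\Big\{\sum_{i\in G}(g_i-f(Z_i))^2+\mu\|f\|_{\mathcal H}^2\Big\}.$$
Write $n_v$ for the number of nonzero targets.

**Lemma A.1 (Partition).** There are at most $C\log n$ groups, and $\sum_G|G|^{1/2}\le Cn_v^{1/2}$. Each $Q_G$ is positive semidefinite with diagonal entries at most one. Moreover, $\mathcal E_G(g)^2\le\mathcal R_G(g,2/\eta)$, and for $1\le l^*\le L$,
$$\mathcal E_G(g)^2\le2\mathcal R_G(g,\mu_{l^*})+\frac{24(L+1)^2}{\eta\,m_G}\sum_{l=1}^{l^*}\Gamma_l\,\mathcal R_G(g,\mu_l).\tag{A.1}$$

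*Proof.* By Cramer's rule, deleting $i$ multiplies $\det(I+K_G/\mu_l)$ by $1-[H_l(G)]_{ii}$. The log determinant therefore never increases, and it stays in $[0,\Gamma_l)$. A deletion triggered by level $l$ lowers it by more than $\tau_l$. So the number of deletions in step 1 is less than $\sum_l\Gamma_l/\tau_l=|\mathcal U|/2$. Thus $|\mathcal U|$ at least halves in each round, which proves the first two claims. The stopping rule gives $[Q_G]_{ii}\le1$, and $Q_G\succeq K_G/2$ gives the first bound on $\mathcal E_G$.

For (A.1), note that $Q_G$ is a function of $K_G$, whose eigenvalues lie in $[0,n]=[0,2\mu_1]$. Let $x$ be an eigenvalue of $K_G$ and $Q(x)$ the corresponding eigenvalue of $Q_G$. If $x<\mu_{l^*}$, then $\{1+\eta Q(x)\}^{-1}\le2(1+x/\mu_{l^*})^{-1}$. Otherwise $x\in[\mu_l,2\mu_l]$ for some $1\le l\le l^*$. In that case $Q(x)\ge m_G/\{8(L+1)^2\Gamma_l\}$ and $(1+x/\mu_l)^{-1}\ge1/3$. Summing over eigenvectors gives (A.1). ∎

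**Lemma A.2 (Approximation).** Let the $Z_i$ be i.i.d., and let $g$ satisfy $\|g\|_\infty\le C$ and $|g|_c\le C$. There is $T_n=O_p(1)$, depending on the data only through $Z_1,\dots,Z_n$, such that for all targets and all groups,
$$\mathcal E_G(g)^2\le\min\{C|G|,\ T_n\,n^{1-c}\log n\}.\tag{A.2}$$
If the kernel has decay $b>1$, then for large $n$ also
$$\mathcal E_G(g)^2\le T_n\log^Cn\times\begin{cases}n\,m_G^{-bc},&bc\le1,\\ (n/m_G)^{1/(bc)},&bc>1.\end{cases}\tag{A.3}$$

*Proof.* Let $f_\lambda$ attain the infimum in the definition of $|g|_c$, and put
$$\mathcal A(\lambda)=\frac1n\sum_{i\le n}(g-f_\lambda)^2(Z_i)+\lambda\|f_\lambda\|_{\mathcal H}^2.$$
Then $\mathbb E\mathcal A(\lambda)\le C\lambda^c$. Trying $f=0$ and $f=f_\lambda$ gives $\mathcal R_G(g,n\lambda)\le\min\{C|G|,n\mathcal A(\lambda)\}$. Taking $\lambda=2/(\eta n)$ and applying Markov's inequality proves (A.2).

The matrix $K/n$ has the same nonzero eigenvalues as the empirical covariance operator. By concavity of the log determinant,
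$$\mathbb E\log\det\{I+K/(n\lambda)\}\le\sum_j\log(1+\lambda_j/\lambda)\le\int_0^\infty\log(1+Rx^{-b}/\lambda)\,dx=C\lambda^{-1/b}.$$
Put $x_l=2^{l/b}$. Both $\sum_l\Gamma_l/x_l$ and $\sum_l\mathcal A(2^{-l})x_l^{bc}$ have mean $O(L)$.

Write $m=m_G$, and let $l^*$ be the least $l\ge1$ with $x_l\ge m$. Then $x_{l^*}\le2m$, and $l^*\le L$ for large $n$. Up to a common factor $O_p(\log^Cn)$, each term of (A.1) is at most
$$\max_{1\le x\le2m}\min\{x,\ nx^{1-bc}/m\}.$$
This maximum is at most $2nm^{-bc}$ if $bc\le1$, and at most $(n/m)^{1/(bc)}$ if $bc>1$. ∎

In the next two lemmas, we fix a group, relabel it as $\{1,\dots,m\}$, and write $\mathcal E=\mathcal E_G$. Note that $\|\phi_i\|^2\le\eta\le1$.

**Lemma A.3 (Noiseless pass).** Let $t_i\in[0,1]$, $y_1=0$ and $y_{i+1}=y_i+t_i\delta_i\phi_i$. Suppose that $\delta_i^2\le\delta_i(\alpha_i-\langle y_i,\phi_i\rangle)$ for all $i$. Then, for every $g$,
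$$\sum_it_i\delta_i^2\le4\mathcal E(\alpha)^2,\qquad\Big|\sum_it_i\delta_ig_i\Big|\le2\mathcal E(\alpha)\mathcal E(g).$$

*Proof.* Put $\Sigma^2=\sum_it_i\delta_i^2+\|y_{m+1}\|^2$. For any $f$,
$$\sum_it_i\delta_ig_i=\sum_it_i\delta_i(g_i-\langle f,\phi_i\rangle)+\langle y_{m+1},f\rangle.$$
Cauchy–Schwarz therefore gives $|\sum_it_i\delta_ig_i|\le\Sigma\,\mathcal E(g)$. Next,
$$\|y_{i+1}\|^2-\|y_i\|^2\le2t_i\delta_i\langle y_i,\phi_i\rangle+t_i\delta_i^2\le2t_i\delta_i\alpha_i-t_i\delta_i^2.$$
Summing yields $\Sigma^2\le2\sum_it_i\delta_i\alpha_i\le2\Sigma\,\mathcal E(\alpha)$, so $\Sigma\le2\mathcal E(\alpha)$. ∎

**Lemma A.4 (Product bound).** Treat the points, the targets and $g\in\mathbb R^m$ as fixed. Let the pairs $(A_i,B_i)\in\{0,1\}^2$ be independent, with $q_i=\mathbb EA_i\ge\epsilon$ and $\alpha_i=\mathbb EB_i/q_i$. There are an event $\Omega$ with $\mathbb P(\Omega^c)\le2mn^{-p-2}$ and a variable $\Xi$, both determined by these pairs, such that:

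1. On $\Omega$, $\big|\sum_i\bar v_i(B_i-A_iw_i)g_i-\Xi\big|\le2\mathcal E(\alpha)\mathcal E(g)$.
2. For all real $x$, $\mathbb E\exp(x\Xi)\le\exp\{Cx^2\mathcal E(g)^2\}$.
3. $\mathbb E\{1_\Omega\sum_i\bar v_i^2(w_i-\alpha_i)^2\}\le C\{\mathcal E(\alpha)^2+\eta m\}$.

*Proof.* Put $t_i=\bar v_iq_i$, so that $\epsilon\bar v_i^2\le t_i\le1$. Define
$$\zeta_i=B_i-A_iw_i-q_i(\alpha_i-w_i).$$
The weight $w_i$ depends only on earlier pairs. Hence the $\zeta_i$ are martingale differences, each conditionally confined to an interval of length at most $3/\epsilon$. Hoeffding's lemma gives, for deterministic $x_i$,
$$\mathbb E\exp\Big(\sum_ix_i\zeta_i\Big)\le\exp\Big(\frac9{8\epsilon^2}\sum_ix_i^2\Big).\tag{A.4}$$

*Step 1: a linear process carries the noise.* Define
$$u_1=0,\qquad\xi_i=\langle u_i,\phi_i\rangle,\qquad u_{i+1}=u_i+(\bar v_i\zeta_i-t_i\xi_i)\phi_i.$$
Fix $i$. Let $P_j=I-t_j\phi_j\phi_j^\top$ and $f_j=P_{j+1}\cdots P_{i-1}\phi_i$, with $f_{i-1}=\phi_i$. These vectors are deterministic, and
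$$\xi_i=\sum_{j<i}\bar v_j\langle\phi_j,f_j\rangle\zeta_j.$$
Since $f_{j-1}=P_jf_j$, we have $\|f_j\|^2-\|f_{j-1}\|^2\ge t_j\langle\phi_j,f_j\rangle^2$. Telescoping shows that the squared coefficients of $\xi_i$ sum to at most $\eta/\epsilon$. By (A.4), $\mathbb E\xi_i^2\le C\eta$ and
$$\mathbb P(|\xi_i|>1)\le2\exp\{-2\epsilon^3/(9\eta)\}\le2n^{-p-2}.$$
Let $\Omega=\{\max_i|\xi_i|\le1\}$.

*Step 2: the remainder is a noiseless pass.* Put $\delta_i=\alpha_i+\xi_i-w_i$. Then
$$\bar v_i(B_i-A_iw_i)=(\bar v_i\zeta_i-t_i\xi_i)+t_i\delta_i.\tag{A.5}$$
With $y_i=\sum_{j<i}t_j\delta_j\phi_j$, the algorithm therefore reads $w_i=\chi(\langle y_i,\phi_i\rangle+\xi_i)$. On $\Omega$, the number $\alpha_i+\xi_i$ lies in the clipping interval, so
$$\delta_i=\chi(\alpha_i+\xi_i)-\chi(\langle y_i,\phi_i\rangle+\xi_i).$$
Because $\chi$ is nondecreasing and 1-Lipschitz, $\delta_i^2\le\delta_i(\alpha_i-\langle y_i,\phi_i\rangle)$. Lemma A.3 thus applies at every outcome in $\Omega$. Together with (A.5), it proves claim 1 for
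$$\Xi=\sum_i(\bar v_i\zeta_i-t_i\xi_i)g_i.$$
It also proves claim 3, since $w_i-\alpha_i=\xi_i-\delta_i$.

*Step 3: a backward pass bounds $\Xi$.* Define the deterministic recursion
$$z_m=0,\qquad\delta_j'=g_j-\langle z_j,\phi_j\rangle,\qquad z_{j-1}=z_j+t_j\delta_j'\phi_j.$$
Substituting the recursions for $u$ and $z$ gives
$$\langle z_{j-1},u_j\rangle-\langle z_j,u_{j+1}\rangle=\bar v_j\zeta_j\delta_j'-(\bar v_j\zeta_j-t_j\xi_j)g_j.$$
The left side sums to zero, so $\Xi=\sum_j\bar v_j\delta_j'\zeta_j$. Lemma A.3 in reverse order gives $\sum_j\bar v_j^2\delta_j'^2\le4\mathcal E(g)^2/\epsilon$. Claim 2 follows from (A.4). ∎

### A.2. One stage

Each use of Algorithm 4.1 has the following structure. The points $Z_i$ are i.i.d. They and the targets, which satisfy $|v_i|\le C$, are measurable with respect to a $\sigma$-field $\mathcal F$. There are responses $|W_i|\le1$ such that, given $\mathcal F$, the triples $(A_i,B_i,A_iW_i)$ are independent and
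$$\mathbb E(A_i\mid\mathcal F)\ge\epsilon,\qquad\frac{\mathbb E(B_i\mid\mathcal F)}{\mathbb E(A_i\mid\mathcal F)}=\alpha(Z_i),\qquad\mathbb E[A_i\{W_i-g(Z_i)\}\mid\mathcal F,A_i,B_i]=0.$$
The three instances are as follows.

- In the static model, $\mathcal F=\sigma(Z_1,\dots,Z_n)$ and $(W,g,\alpha)=(Y,\gamma_0,\alpha_0)$.
- In the treatment stage, $\mathcal F$ is the same and $(W,g,\alpha)=(\gamma_0(Z'),\omega_0,\alpha_0)$.
- In the selection stage, $\mathcal F$ is generated by all the $Z_i'$ and any auxiliary coins and doses, and $(W,g,\alpha)=(Y,\gamma_0,1/\rho_0)$. The targets are bounded because the first weights are clipped.

Define
$$\mathcal T=\sum_iv_i(A_iw_iW_i-B_ig_i),\qquad\mathcal P=\sum_G\mathcal E_G(g)\mathcal E_G(\alpha).$$

**Proposition A.5.** Outside an event of conditional probability at most $2n^{-p-1}$,
$$\Big|\mathcal T-\sum_iv_iA_iw_i(W_i-g_i)+\Xi\Big|\le C\mathcal P.\tag{A.6}$$
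Here $\Xi$ is sub-Gaussian given $\mathcal F$, with variance proxy $C\sum_G\mathcal E_G(g)^2\le Cn_v$. Consequently, for $x>0$,
$$\mathbb P\big(|\mathcal T|>C\mathcal P+C\sqrt{n_vx}\ \big|\ \mathcal F\big)\le4\mathrm e^{-x}+2n^{-p-1}.\tag{A.7}$$

*Proof.* We have
$$\mathcal T=\sum_iv_iA_iw_i(W_i-g_i)-\sum_iv_i(B_i-A_iw_i)g_i.$$
The groups and their matrices are $\mathcal F$-measurable. Within a group, $v_i/\bar v_i$ is constant and bounded. Apply Lemma A.4 to each group, multiply by this constant, and add. The groups are conditionally independent, which gives (A.6) and the variance proxy.

Given $\mathcal F$ and all pairs $(A_i,B_i)$, the first sum has at most $n_v$ nonzero terms. They are independent, centered and bounded. Hoeffding's inequality then gives (A.7). ∎

Let $\mathcal T_1$ and $\mathcal T_2$ denote $\mathcal T$ at the treatment and selection stages. The sums that define our estimators are
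$$\begin{aligned}\sum_iv_iA_iw_iY_i&=\sum_iv_iB_i\gamma_0(Z_i)+\mathcal T&&\text{(static)},\\ \sum_iv_iA_iw_iS_iw_i'Y_i&=\sum_iv_iB_i\omega_0(Z_i)+\mathcal T_1+\mathcal T_2&&\text{(dynamic)}.\end{aligned}\tag{A.8}$$

## Appendix B. Uniform consistency proofs

*Proof of the upper bounds in Theorems 4.4 and 5.2.* The density of $D^*$ is bounded, the grid has $(n+1)^p$ points, and $N\ge\log n$. By Bernstein's inequality and a union bound, two statements hold at all grid points with probability tending to one. First, $n_v\le CN$ at each stage. Second, the first sum on the right of (A.8) is within $C\sqrt{N\log n}$ of its mean.

By (4.1) and Taylor's theorem, $2/N$ times that mean equals
$$h^{-p}\int\ell_d(t)\theta_0(t)\,dt=\theta_0(d)+O(h^s).$$

Apply (A.7) with $x=(p+1)\log n$ and take a union bound. With probability tending to one, $|\mathcal T|\le C\mathcal P+C\sqrt{N\log n}$ at every grid point and each stage.

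To bound $\mathcal P$, use the second bound in (A.2) for the smoother function, and either bound for the other. By Lemma A.1, uniformly over the grid,
$$\mathcal P=O_p\Big[\min\big\{n^{(1-\max(c,c'))/2}\sqrt{N\log n},\ \ n^{1-(c+c')/2}\log^2n\big\}\Big]=O_p\{N\Delta_n(c,c')\}.$$
Since $\sqrt{\log n/N}=h^s$, the claimed bound holds on the grid. Moving to the nearest grid point changes $\theta_0$ by at most $Cn^{-\min(s,1)}\le Ch^s$.

If $\max(c,c')=1$, the first term in the definition of $\Delta_n$ equals $h^s$. If $(c+c')/2>(s+p)/(2s+p)$, the second is $o(h^s)$. This gives the oracle rate under (4.2).

For increments, the same argument estimates $h\,\partial_j\theta_0(d)$ on the grid with the same error. Moving to a grid point changes $\partial_j\theta_0$ by at most $Cn^{-\min(s-1,1)}\le Ch^{s-1}$.

Finally, suppose $b>1$. Use (A.2) when $m_G\le n^{1/(1+bc)}$ and (A.3) otherwise. This gives $\max_G\mathcal E_G(g)^2=O_p(n^{1/(1+bc)}\log^Cn)$, and likewise for $\alpha$. Under (4.3), it follows that $\mathcal P=o_p(\sqrt N)$ uniformly over the grid. ∎

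## Appendix C. Semiparametric inference proofs

### C.1. Lemmas

**Lemma C.1.** At a stage with exponents $(b,c,c')$ and $r=r(b,c,c')$, we have $\mathcal P=O_p\{n^{1-\min(r,1/2)}\log^Cn\}$. If $r>1/2$ and $c,c'>0$, then $\mathcal P=o_p(\sqrt n)$.

*Proof.* Let $\underline c\le\bar c$ be the ordered exponents. Write $\lesssim$ for inequality up to a factor $O_p(\log^Cn)$ common to all groups. There are $O(\log n)$ groups, so it suffices to bound $\Pi=\mathcal E_G(g)^2\mathcal E_G(\alpha)^2$. Write $m=m_G$.

If $\underline c+1/b\ge1$, then $r=(c+c')/2$, and (A.2) gives $\Pi\lesssim n^{2-2r}$. Both claims follow.

Otherwise $b>1$ and $r=b(c+c')/\{2(1+b\underline c)\}$. If $b\bar c\le1$, then $r\le1/2$, and Lemma A.2 gives
$$\Pi\lesssim nm^{-b\bar c}\min\{m,\ nm^{-b\underline c}\}\le n^{2-2r},$$
because the middle expression is largest at $m=n^{1/(1+b\underline c)}$. If $b\bar c>1$, then $r>1/2$ and
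$$\Pi\lesssim(n/m)^{1/(b\bar c)}\min\{m,\ n^{1-\underline c}\}\le n^{1-\underline c\{1-1/(b\bar c)\}},$$
because the middle expression is largest at $m=n^{1-\underline c}$. The last exponent is at most one, and is less than one when $\underline c>0$. ∎

**Lemma C.2.** Consider a stage with $c>0$. Suppose $|\hat W_i|\le1$ and $n^{-1}\sum_iA_i(\hat W_i-W_i)^2=o_p(1)$. Let $\hat g$ minimize $n^{-1}\sum_iA_i\{\hat W_i-f(Z_i)\}^2+\lambda\|f\|_{\mathcal H}^2$ with $\lambda=n^{-1/4}$. Then $n^{-1}\sum_i(\hat g-g)^2(Z_i)=o_p(1)$. The same holds after clipping $\hat g$ to $[-1,1]$.

*Proof.* Comparison with $f=0$ gives $\|\hat g\|_{\mathcal H}^2\le1/\lambda$. Means of bounded i.i.d. Hilbert space variables converge at rate $n^{-1/2}$. Expanding the squares therefore shows that the empirical means of $A\{W-f(Z)\}^2$ and $(g-f)^2(Z)$ are within $O_p(n^{-1/4})$ of their expectations, uniformly over $\|f\|_{\mathcal H}^2\le1/\lambda$.

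Replacing $W_i$ by $\hat W_i$ changes the square root of the first empirical mean by $o_p(1)$, uniformly in $f$. Now compare $\hat g$ with the function $f_\lambda$ of Lemma A.2, for which $\|g-f_\lambda\|_2^2+\lambda\|f_\lambda\|_{\mathcal H}^2\to0$. The population risk of $\hat g$ exceeds that of $g$ by $o_p(1)$. This excess is at least $\epsilon\|\hat g-g\|_2^2$. Uniform convergence transfers the bound to the empirical norm. Clipping cannot increase the error, since $|g|\le1$. ∎

### C.2. Main results

*Proof of parts 1 and 2 of Theorem 4.5, and of their counterparts in Theorem 5.3.* The first sum on the right of (A.8) equals $n\theta_0+O_p(\sqrt n)$. Part 1 follows from (A.7) and Lemma C.1.

Under the hypotheses of part 2, (A.2) gives $\sum_G\{\mathcal E_G(g)^2+\mathcal E_G(\alpha)^2\}=o_p(n)$ at each stage. Hence $\Xi=o_p(\sqrt n)$. Since $\eta\to0$, Lemma A.4(3) also gives
$$\sum_iv_i^2(w_i-\alpha_i)^2=o_p(n)\quad\text{at each stage.}\tag{C.1}$$
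By (A.6) and Lemma C.1, $\mathcal T=\sum_iv_iA_iw_i(W_i-g_i)+o_p(\sqrt n)$.

In the static model and in the treatment stage, replace $w_i$ by $\alpha_0(Z_i)$ in this sum. Given $\mathcal F$ and all pairs, the change is centered and has variance $o_p(n)$ by (C.1).

In the selection stage, the sum is $\sum_iA_iw_iS_iw_i'\{Y_i-\gamma_0(Z_i')\}$. By (C.1) for both stages,
$$\sum_iA_i\Big(w_iw_i'-\frac{\alpha_{0,i}}{\rho_{0,i}}\Big)^2\le2\sum_i(A_iw_i)^2\Big(w_i'-\frac1{\rho_{0,i}}\Big)^2+C\sum_i(w_i-\alpha_{0,i})^2=o_p(n).$$
The same conditional variance argument thus allows us to replace $w_iw_i'$ by $\alpha_{0,i}/\rho_{0,i}$. Substituting into (A.8) proves the linear expansion.

Lemma C.2, applied to $\hat\gamma$ and then to $\hat\omega$, gives consistency of the regressions in empirical mean square. The weights are bounded and are consistent in the senses just shown. The estimated scores therefore converge to the true scores in empirical mean square, so $\hat\sigma^2=\mathbb E\psi_0^2+o_p(1)$. The central limit theorem completes the proof. ∎

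*Proof of Proposition 5.4.* We have $\bar k:=1/(2-k)=\sum_{j\ge0}2^{-j-1}k^j$. Its RKHS contains that of $k^j$, with norms inflated by at most $2^{(j+1)/2}$. In particular it contains $\gamma_0$ at the selection stage, so $c_2=1$.

Let $\phi$ be the feature map of $z=(d,x)$. In [23], the mean embedding of $M$ given $z$ is $E^*\phi(z)$ for a bounded operator $E$. Thus
$$\omega_0(z)=\langle(I\otimes E)\gamma_0,\ \phi(z)\otimes\phi(z)\rangle.$$
So $\omega_0$ lies in the RKHS of $k^2$, and the same is true of its section at a discrete $d$. Hence $c_1=1$. Bounded weights always have exponent $0$.

Under [23, Theorem 5.7], each propensity $q\ge\epsilon_0$ has $q$ or $1-q$ in the RKHS of $k$. The function $\sum_{j<J}(1-q)^j$ is uniformly within $(1-\epsilon_0)^J/\epsilon_0$ of $1/q$. Its norm in the RKHS of $\bar k$ is at most $C^J$ for some $C>1$. For $\lambda<1$, take $J=\lceil\log(1/\lambda)/(4\log C)\rceil$, and for $\lambda\ge1$ use the zero function. This shows that $|1/q|_{c'}<\infty$ for some $c'>0$. ∎

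## Appendix D. Lower bounds

Let $k(x,x')=\exp(-\|x-x'\|^2/2)$ on $\ell^2$. For $\kappa\in(0,1/2]$, take orthogonal points $x_j$ with $\|x_j\|^2=-\log(1-\kappa)$. Then
$$k(x_i,x_j)=1-\kappa+\kappa\,1\{i=j\}.$$
On finitely many such points, the constant $1$ has an interpolant of squared RKHS norm at most $2$. A vector $(g_j)$ has one of squared norm at most $\sum_jg_j^2/\kappa$.

We use Le Cam's two-mixture bound [14]. Suppose the target is at least $\Delta$ under one prior and at most $-\Delta$ under another, each with prior probability $1-o(1)$. Then every estimator errs by at least $\Delta$ with worst-case probability at least $(1-\mathrm{TV})/2-o(1)$. Here TV is the total variation distance between the two mixture laws of the sample.

Each construction has a version (T), which perturbs treatment, and a version (S), which perturbs selection. Either version proves the static claim. All observed laws below can be realized with outcomes drawn independently of the assignment and selection noise, so the exchangeability conditions hold.

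### D.1. Continuous treatment

*Proof of Theorem 4.4(2).* Put $\nu=2s/(2s+p)$. The hypothesis is equivalent to
$$(\nu+c-1)_++(\nu+c'-1)_+<\nu.$$
Let $C_1=2s+2p+1$. We can therefore choose $\iota\in(0,2s]$ so small that
$$\beta=\tfrac12(\nu+c-1+C_1\iota)_+\quad\text{and}\quad\beta'=\tfrac12(\nu+c'-1+C_1\iota)_+$$
satisfy $\beta+\beta'<\nu/2-s\iota$. Within this proof, set
$$h=n^{-1/(2s+p)+\iota},\quad N=nh^p,\quad m=\lceil N^2h^{2s}\rceil,\quad a=n^{-\beta}/4,\quad a'=c_0h^s/a,$$
where $c_0\le1/16$ is a small constant. Then $N=n^{\nu+p\iota}$, $N\le m\le2Nn^{(2s+p)\iota}$ and $a'\le n^{-\beta'}/4$.

*Construction.* Take $\kappa=1/2$. Let $X$ be uniform on $2m$ points labelled $(j,o)$, with $j\le m$ and $o=\pm1$. Choose $\varphi\in C_c^\infty\{(-1/2,1/2)^p\}$ with $|\varphi|\le1=\varphi(0)$ and $\int\varphi=0$. Put $\varphi_h(d)=\varphi\{(d-d_0)/h\}$, where $d_0$ is the center of the cube.

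Draw independent fair signs $\sigma_j$, and set $\Psi(d,j,o)=\sigma_j\,o\,\varphi_h(d)$. Under prior $\pm$, the outcome takes values in $\{-1,1\}$ with regression
$$\gamma_0=\pm\frac{a\Psi}{1+a'\Psi}.$$
In version (T), $\pi_0=1+a'\Psi$ and $\rho_0=1/2$. In version (S), $\pi_0=1$ and $\rho_0=(1+a'\Psi)/2$. In both versions,
$$\alpha_0=\frac2{1+a'\Psi},\qquad\theta_0=\mp\frac{aa'\varphi_h^2}{1-a'^2\varphi_h^2}.$$
The Hölder norm of $\theta_0$ is at most $Caa'h^{-s}\le C$. The two values of $\theta_0(d_0)$ have opposite signs and modulus at least $c_0h^s$.

*Smoothness.* Use the Matérn kernel whose RKHS is the Sobolev space of order $(p+\iota)/2$. At each covariate point, $\gamma_0/a$ is an $h$-rescaling of a smooth compactly supported function with uniformly bounded derivatives. Its squared Sobolev norm is therefore at most $Ch^{-\iota}\le Cn^\iota$.

The Gram matrix of the covariate points dominates $I/2$, so $\|\gamma_0\|_{\mathcal H}^2\le Ca^2mn^\iota$. Also $\|\gamma_0\|_2^2\le Ca^2N/n$. By (3.1),
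$$|\gamma_0|_c^2\le Ca^2n^{\nu+c-1+C_1\iota}\le C.$$
The same calculation bounds $|\alpha_0-2|_{c'}$, and constants have bounded RKHS norm.

*Distance between the mixtures.* Take the law with $a=a'=0$ as reference. One observation has density $1+\sigma_j(a'U\pm aV)$, where $V=o\varphi_h(D)SY$. Here $U=o\varphi_h(D)$ in version (T), and $U=o\varphi_h(D)(2S-1)$ in version (S). Under the reference law, given $(D,j)$, the variables $1,U,V$ are orthogonal and bounded by one. The pair $(D,j)$ is uniform under every law in the construction.

Condition on all pairs $(D_i,j_i)$. Let $n_j$ count the observations with label $j$ whose dose lies in the cube of side $h$ centered at $d_0$. The mixture density factorizes over $j$, with factors
$$\mathcal L_j^\pm=\sum_{\mathcal I:\ |\mathcal I|\text{ even}}\ \prod_{i\in\mathcal I}(a'U_i\pm aV_i).$$
The sum is over subsets of those $n_j$ observations. Since $a,a'\le1/4$, we have $\mathcal L_j^\pm\ge2^{-n_j}$.

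The difference $\mathcal L_j^+-\mathcal L_j^-$ is a sum of at most $3^{n_j}$ orthogonal monomials. Each has an odd number of $U$ factors and an odd number of $V$ factors, so its coefficient is at most $2aa'$. The $\chi^2$ divergence between the two factors, and hence their Kullback–Leibler divergence, is at most
$$4(aa')^2\,6^{n_j}\,1\{n_j\ge2\}.$$
We have $\mathbb P(n_j=l)\le(N/m)^l/l!$ and $N\le m$. Averaging and summing over $j$ bounds the Kullback–Leibler divergence between the mixtures by $C(aa'N)^2/m\le Cc_0^2$.

For small $c_0$, Pinsker's inequality gives $\mathrm{TV}\le1/2$. Since $h^s=n^{-s/(2s+p)+s\iota}$, the claim follows with $\iota_0=s\iota/2$. ∎

### D.2. Discrete treatment

*Proof of Theorem 4.5(3).* Put $J=\lceil2\log n\rceil$ and $\Lambda=11J^2$.

*Moment matching.* No polynomial $P$ of degree at most $J$ is uniformly within $1/8$ of $1/x$ on $[1,\Lambda]$. Such a polynomial would have $P(1)-P(2)\ge1/4$, whereas Markov's polynomial inequality gives
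$$\sup|P'|\le\frac{2J^2}{\Lambda-1}\sup|P|\le\frac15\cdot\frac98<\frac14.$$
By the Hahn–Banach and Riesz theorems, there is a signed measure on $[1,\Lambda]$ of total variation one that annihilates these polynomials and integrates $1/x$ to at least $1/8$. Its polar decomposition gives a random pair $(\xi,\sigma)\in[1,\Lambda]\times\{-1,1\}$ with
$$\mathbb E(\sigma\xi^l)=0\quad(0\le l\le J),\qquad\mathbb E(\sigma/\xi)\ge1/8.\tag{D.1}$$

*Construction.* Let $t=\max[1/b,\ 1/\{1+b\min(c,c')\}]\in(0,1]$, so that $r=bt(c+c')/2$. Set
$$m=\lfloor n^t/J\rfloor,\qquad\bar q=\frac J{\mathrm e^2n},\qquad u=\frac{\bar q}{3\Lambda},\qquad\kappa=\tfrac12n^{1-bt},$$
$$a^2=n^{1-t(1+bc)},\qquad a'^2=n^{1-t(1+bc')}.$$
Then $a,a'\le1$, $\kappa\le1/2$, $m\bar q<1$ and $3u\le1/n$.

Draw independent copies $(\xi_j,\sigma_j)$ for $1\le j\le m$. Under prior $\pm$, put
$$\alpha(x_j)=2+\frac{a'}{\xi_j},\qquad\gamma(x_j)=\pm\frac{a\sigma_j}{\xi_j},\qquad\mathbb P(X=x_j)=u(2\xi_j+a')\le3u\xi_j\le\bar q.$$
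Give the remaining mass to $x_0$, where $\alpha=2$ and $\gamma=0$. Given $X$, let $A_0$ be Bernoulli with mean $1/\alpha(X)$. Independently, let $Y\in\{-1,1\}$ have mean $\gamma(X)$.

Treatment is binary. In version (T), $1\{D=d\}=A_0$, $S$ is a fair coin, and the recorded outcome is $SA_0Y$. In version (S), $S=A_0$, $D$ is a fair coin, and the recorded outcome is $A_0Y$. In both versions $\gamma_0(d,\cdot)=\gamma$ and $\alpha_0=2\alpha$. The data are a function of $(X,A_0,A_0Y)$ and an independent coin.

*Smoothness and decay.* We have $\|\gamma\|_2^2\le a^2m/n$ and $\|\gamma\|_{\mathcal H}^2\le a^2m/\kappa$. By (3.1),
$$|\gamma|_c^2\le2a^2n^{t-(1-c)-c(1-bt)}=2.$$
Likewise $|\alpha-2|_{c'}^2\le2$.

The integral operator is the sum of a rank one operator and a diagonal operator with entries $\kappa\,\mathbb P(X=x_j)$. Its eigenvalues are at most one and vanish beyond index $m+1$. For $3\le j\le m+1$,
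$$\lambda_j\le\kappa\bar q\le Jn^{-bt}\le m^{-b}.$$
Hence $\lambda_j\le2^bj^{-b}$ for all $j$.

*Separation.* The target is
$$\theta_0=\pm ua\sum_{j=1}^m(2\sigma_j+a'\sigma_j/\xi_j).$$
By (D.1), its prior mean is $\pm\Delta$ with $\Delta\ge uaa'm/8\ge C^{-1}n^{-r}/\log^2n$. Its prior standard deviation is at most $3u\sqrt m\le n^{-1/2}$. This is $o(\Delta)$ because $r<1/2$.

*Distance between the mixtures.* Generate each observation by first drawing a label. The label equals each $j\in\{1,\dots,m\}$ with probability $\bar q$, and equals $0$ otherwise. Given label $j\ge1$, set $X=x_j$ with probability $\mathbb P(X=x_j)/\bar q$. In all remaining cases set $X=x_0$. Revealing the labels can only increase the total variation distance, and their law does not depend on the parameters.

Given label $j\ge1$, the events $\{X=x_j,A_0=1,Y=y\}$ and $\{X=x_j,A_0=0\}$ have probabilities
$$\frac{u(\xi_j\pm ya\sigma_j)}{2\bar q}\qquad\text{and}\qquad\frac{u(\xi_j+a')}{\bar q}.$$
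The outcomes at $x_0$ have probabilities affine in $\xi_j$. If label $j$ occurs $n_j$ times, the likelihood of those observations is therefore $P_0(\xi_j)\pm\sigma_jP_1(\xi_j)$, for polynomials of degree at most $n_j$. By (D.1), its prior average does not depend on the sign when $n_j\le J$.

The parameters are independent across $j$. The two conditional mixtures thus coincide when $\max_{j\ge1}n_j\le J$, and
$$\mathrm{TV}\le\mathbb P\Big(\max_{j\ge1}n_j>J\Big)\le m(\mathrm en\bar q/J)^J=m\mathrm e^{-J}\le1/n.$$
The two-mixture bound with separation $\Delta/2$ proves the claim. ∎

### D.3. Dynamic sample selection

*Proof of the lower bounds in Theorems 5.2 and 5.3.* For the treatment stage, start from version (T). Let both $M$ and the new outcome equal the old recorded outcome, which lies in $\{-1,0,1\}$. Draw the new selection indicator as a fresh fair coin. The new data are a randomization of the old data. The target, $\omega_0$ and the treatment weight are half the old target, regression and weight.

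At the selection stage, use the Gaussian kernel in $M$ alone. Its integral operator has rank at most three. Its RKHS contains the regression, which equals $M$, and the constant weight. This stage therefore satisfies the assumptions for any exponents.

For the selection stage, start from version (S). Rename $X$ as $M$, make the baseline covariate constant, and use the old kernel at the selection stage. The target is unchanged, the selection weight is half the old weight, and the treatment weight is constant. In the discrete case $\omega_0$ is constant, and we use the constant kernel at the treatment stage. In the continuous case $\omega_0=\theta_0$, and we use the Matérn kernel of Appendix D.1, for which $\|\theta_0\|_{\mathcal H}^2\le Ch^{2s-\iota}\le C$.

In each case, an estimator in the dynamic model gives an estimator in the static construction with at most twice the error. The lower bounds follow. ∎
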